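# Approximation Algorithms for Tame Counting Constraints of Unbounded Length

Claude

*Autonomous unpublished manuscript*

A counting constraint is a function of Boolean variables that depends only on how many variables are true in each of a bounded number of groups. For constraints of bounded length, Raghavendra showed that the integrality gap of a semidefinite program determines the best possible approximation, assuming the Unique Games Conjecture. We extend this theorem to unbounded length for a class of counting constraints that we call tame. The class contains clauses, conjunctions, parity and exactly-one constraints, all convex or concave functions of the number of true literals, and all Boolean constraints of bounded length. One randomized polynomial-time algorithm attains the integrality gap of every family with a fixed tameness parameter, up to an arbitrarily small additive error. For other counting constraints, such as majority, the same guarantee holds if each constraint may change an arbitrarily small fixed fraction of its inputs.

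## 1 Introduction

In MAX SAT, a clause may contain any number of literals. Yannakakis [15] obtained a 0.75-approximation algorithm by dividing the variables into three classes and giving each class its own probability of being true. Goemans and Williamson [8] brought in semidefinite programming. Asano, Ono and Hirata [2] represented a clause of any length by its quadratic part and combined the two methods. The proved guarantee later rose to 0.7968 [3], and a recent preprint reports 5/6 [16]. Assuming the Unique Games Conjecture (UGC), 7/8 is NP-hard to reach [6]. Other long constraints, such as not-all-equal [1] and exactly-one [9], have been studied separately.

For bounded length there is a complete theory. Raghavendra [11] proved that, assuming UGC, the approximability of every finite family of constraints is given by the integrality gap of the basic semidefinite program. For constraints of length $k$, however, this program has $2^k$ variables per constraint. The rounding algorithm of Raghavendra and Steurer [12] takes time doubly exponential in a polynomial of $k$.

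If all constraints are clauses, there is an easy remedy: flipping each variable with a small probability satisfies almost all long clauses, as in [1]. This fails for conjunctions, exactly-one constraints and parities, which a single flip can destroy.

In this paper we remove the bound on the length for all tame Boolean counting constraints, defined in Section 2. Theorem 1 gives a polynomial-time algorithm that attains the integrality gap up to an additive error $\epsilon$. The degree of the polynomial depends only on $\epsilon$ and the tameness parameter. Theorem 2 states that the algorithm is optimal for every tame family, finite or infinite, assuming UGC. Theorem 3 treats all counting constraints when a small tolerance is allowed. We know of no earlier optimality theorem of this generality for unbounded length.

The algorithm has the two ingredients of [2]. A semidefinite program divides the variables into a constant number of classes, and each class receives a probability. Random projection followed by exhaustive search comes from [12], and our analysis uses a Gaussian instance in the manner of Feige and Schechtman [7]. The argument of [12] does not apply directly, because a long constraint can meet every class and then need not have a local distribution consistent with the projected vectors. We instead replace each constraint by a bounded number of blocks, repair its counts exactly, and compare the two versions at a randomly chosen scale.

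## 2 Preliminaries

Fix an integer $L\ge2$. A *template* consists of group sizes $k_1,\dots,k_r$ with $r\le L$ and two functions $P,Q$ with values in $[0,1]$. Both are defined on the count vectors $h=(h_1,\dots,h_r)$ with $0\le h_g\le k_g$. The *length* of the template is $k_1+\dots+k_r$.

A *constraint* applies a template to disjoint groups $I_1,\dots,I_r$ of variables, with $h_g=\sum_{i\in I_g}x_i$. An instance $\mathcal C$ has variables $x_1,\dots,x_n\in\{0,1\}$ and constraints $C_j$ with nonnegative weights $w_j$ of sum 1. In an input instance, the weights are rational and the functions are given by rational tables. Put

$$G(x)=\sum_j w_jP_j(x),\qquad F(x)=\sum_j w_jQ_j(x).$$

We seek a large value of $F$ and compare it with $\max G$. The ordinary problem has $P=Q$, and we then call the template *ordinary*. Different $P$ and $Q$ are needed only for Theorem 3.

A template is *$L$-tame* if there are a positive integer $M\le L$ and a concave nondecreasing function $\phi:[0,\infty)\to[0,1]$ such that

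$$|Q(h)-Q(h')|\le L\sum_g\Big(|\phi(h_g)-\phi(h'_g)|+|\phi(k_g-h_g)-\phi(k_g-h'_g)|\Big)\tag{1}$$

whenever $h\equiv h'\pmod M$ coordinatewise. Nothing is required of $P$. Both $M$ and $\phi$ may depend on the template, and the algorithm does not need to know them.

Concavity gives

$$|\phi(a+b)-\phi(a'+b')|\le|\phi(a)-\phi(a')|+|\phi(b)-\phi(b')|.\tag{2}$$

Consider a function of the number $\ell$ of true literals among $k$. It has two groups, the unnegated and the negated variables. By (2), it suffices to check (1) as if $\ell$ were the count of a single group. The following functions are tame.

- Every function of $\min(\ell,L)$, $\min(k-\ell,L)$ and $\ell\bmod L$ is $L$-tame, with $\phi(x)=\min(1,x/L)$. The case $L=2$ includes clauses, conjunctions, parity, not-all-equal, all-equal, at-most-one and exactly-one.
- Every concave $Q(\ell)$ is 2-tame. Interpolate $Q$ linearly, let $\ell^*$ maximize it, and take for $\phi(x)$ the average of $Q(\min(x,\ell^*))$ and $Q(\max(k-x,\ell^*))$. The convex case follows by considering $1-Q$.
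- Every function of at most $L$ variables is $L$-tame, with groups of size one.

A *moment matrix* is a positive semidefinite matrix $Y=(y_{ii'})_{0\le i,i'\le n}$ with $y_{00}=1$ and $y_{ii}=y_{0i}$. The *basic semidefinite program* chooses a moment matrix and, for each constraint, a distribution on all its variables with $\mathbb E\,x_ix_{i'}=y_{ii'}$. Its value $\mathrm{sdp}(\mathcal C)$ is the maximum of $\sum_jw_j\mathbb EP_j$. Write $\mathrm{opt}(\mathcal C)=\max F$. For a family $\Gamma$ of templates, define

$$\mathrm{gap}_\Gamma(c)=\inf\{\mathrm{opt}(\mathcal C'):\ \mathcal C'\text{ uses templates of }\Gamma,\ \mathrm{sdp}(\mathcal C')\ge c\}.$$

We use three known results.

**Raghavendra's theorem [11].** Suppose an instance over a finite family of ordinary templates has $\mathrm{sdp}\ge c$ and $\mathrm{opt}\le s$. Assuming UGC, for every $\epsilon>0$ it is NP-hard to distinguish instances over that family with $\mathrm{opt}\ge c-\epsilon$ from those with $\mathrm{opt}\le s+\epsilon$.

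**Gaussian concentration.** If $H$ is $\Lambda$-Lipschitz and $u$ is a standard Gaussian vector, then $\Pr[H(u)-\mathbb EH>\Lambda a]\le e^{-a^2/2}$ for $a>0$.

**Le Cam's inequality [10].** A sum of independent Bernoulli variables with means $z_i$ is within total variation distance $\sum z_i^2$ of the Poisson variable with the same mean.

## 3 The Approximation Algorithm

Fix $0<\delta\le\min(\epsilon/3,1/2)$ with $1/\delta$ an integer. The algorithm uses integers $\kappa,d$ and a partition of $\mathbb R^d$ into finitely many cones. These are chosen in Section 4 and depend only on $L$ and $\delta$. There are four steps.

1. Solve a relaxation of polynomial size.
2. Move its marginals to a finite set.
3. Divide the variables into a constant number of classes by random projection.
4. Find the best probability for each class, and construct a truth assignment.

### 3.1 A Relaxation of Polynomial Size

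The relaxation $(R)$ has a moment matrix $Y$. For each constraint and each set $S$ of at most $\kappa$ of its variables, it also has a joint distribution of a count vector $h$ and an assignment $x_S$. The distributions belonging to one constraint have consistent marginals, as in [13], and satisfy $\mathbb E\,x_ix_{i'}=y_{ii'}$. For $|S|<\kappa$ and all $h,\alpha,g$, we also require

$$\sum_{i\in I_g}\Pr[h,\ x_S=\alpha,\ x_i=1]=h_g\Pr[h,\ x_S=\alpha].\tag{3}$$

The corresponding identity for zeros follows. The objective is $\sum_jw_j\mathbb EP_j(h)$.

Every truth assignment gives a feasible solution. The uniform distribution gives one whose moment matrix has least eigenvalue $\Omega(1/n)$, and all other conditions are linear. The ellipsoid method therefore finds, in polynomial time, a feasible solution of value

$$V\ge\max G-\delta.\tag{4}$$

### 3.2 Moving the Marginals to a Finite Set

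Choose $c_i\in[0.4,0.6]$ so that the *bias* $\tau_i=(1-\delta)y_{0i}+\delta c_i$ is a multiple of $\delta/5$. At most $5/\delta$ biases occur. By taking a Schur complement, we obtain vectors $v_i$ with

$$\langle v_i,v_{i'}\rangle=(1-\delta)y_{ii'}+\delta c_ic_{i'}-\tau_i\tau_{i'}.$$

Set

$$s_\tau^2=\tau(1-\tau)-\delta/5,\qquad \sigma^2=\delta/10,\qquad \rho^2=1-\sigma^2.$$

Then $s_{\tau_i}^2-\|v_i\|^2=\delta(c_i(1-c_i)-1/5)\ge0.04\delta$. It follows that $s_{\tau_i}^2\ge0.04\delta$ and $\|v_i\|^2/(\rho s_{\tau_i})^2\le1-0.06\delta$. With new orthonormal vectors $e_i$, define the unit vectors

$$\bar u_i=\frac{v_i}{\rho s_{\tau_i}}+\Big(1-\frac{\|v_i\|^2}{\rho^2s_{\tau_i}^2}\Big)^{1/2}e_i.\tag{5}$$

### 3.3 Dividing the Variables into Classes

Take a matrix with $d$ rows and independent standard Gaussian entries. Let $u_i\in\mathbb R^d$ be the image of $\bar u_i$ under this matrix; we call it the *Gaussian image*. Put $g_i=\rho u_i+\sigma\xi_i$, where the $\xi_i$ are independent standard Gaussian vectors. The *class* of $x_i$ is the pair consisting of $\tau_i$ and the cone containing $g_i$.

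### 3.4 Finding a Truth Assignment

A *table* $p$ assigns a probability to each class. Let $F(p)$ be the expectation of $F$ when the variables are set true independently with these probabilities. It is computable by dynamic programming on the counts.

We try all tables whose entries are multiples of $\delta/n$. We then apply the method of conditional expectations to the best one. There are polynomially many such tables, and rounding a table to this grid changes $F(p)$ by at most $\delta$. The output $x^A$ thus satisfies

$$F(x^A)\ge\max_pF(p)-\delta.\tag{6}$$

## 4 A Comparison Instance

We construct an instance $\mathcal C'$ that uses only templates of $\mathcal C$ and has semidefinite value nearly $V$. It appears only in the analysis.

### 4.1 Choice of the Parameters

For $f:\mathbb R^d\to[0,1]$, write $Tf(u)=\mathbb Ef(\rho u+\sigma\xi)$. Expectations of functions on $\mathbb R^d$ refer to the standard Gaussian measure. The next lemma collects standard facts. Part (a) is a form of reverse hypercontractivity [5], and the Lipschitz bound in the proof appears in [4].

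**Lemma 1** *There is an integer $A\ge2$, depending only on $\delta$, with the following properties. Let $f:\mathbb R^d\to[0,1]$ be measurable and let $\beta,\gamma\in(0,1/4]$. Let $u,u'$ be the Gaussian images of two unit vectors at distance $\theta>0$.*

*(a) If $\mathbb Ef\ge\beta$, then $\Pr[Tf(u)<\beta^A]\le\beta$.*

*(b) For every $\eta>0$,*

$$\Pr\Big[\Big|\ln\frac{Tf(u')+\gamma}{Tf(u)+\gamma}\Big|>\eta\Big]\le2\exp\Big(-\frac{\eta^2}{A\theta^2\ln(1/\gamma)}\Big).$$

Proof. We may assume $0<\mathbb Ef<1$. Let $\Phi$ be the normal distribution function. By the Neyman–Pearson lemma, half-spaces are the most powerful tests between two translates of a Gaussian. Hence $H=\Phi^{-1}(Tf)$ is $\Lambda$-Lipschitz with $\Lambda=\rho/\sigma$.

(a) Put $a=\sqrt{2\ln(4/\beta)}$. Since $\Phi(-a)\le\beta/4$, we have $\Pr[H>-a]\ge3\beta/4$. Concentration first gives $\mathbb EH\ge-(1+\Lambda)a$, and then $\Pr[H<-(1+2\Lambda)a]\le\beta/4$. For large $A$, we have $\Phi(-(1+2\Lambda)a)\ge\beta^A$ for all $\beta\le1/4$.

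(b) The derivative of $\ln(\Phi(y)+\gamma)$ is at most 1 for $y\le-\sqrt{2\ln(1/\gamma)}$, and at most $1+\max(-y,0)$ everywhere. Hence $W=\ln(Tf+\gamma)$ has Lipschitz constant $\Lambda'=O(\Lambda\sqrt{\ln(1/\gamma)})$.

Write $u=z+\theta w/2$ and $u'=z-\theta w/2$, where $w$ is a standard Gaussian vector independent of $z$. For fixed $z$, the difference $W(u')-W(u)$ is odd and $\theta\Lambda'$-Lipschitz in $w$. Concentration gives the claim. □

The *parts* of a constraint are the nonempty sets obtained by splitting each group according to bias. There are at most $D=5L/\delta$ parts.

We will choose a large integer $K$, then a large integer $J$, and then a large integer $1/\beta_1$. Define

$$m_t=\beta_t^{-32A},\qquad\beta_{t+1}=m_t^{-16}\qquad(1\le t\le J),$$

and put $\kappa=Dm_J+1$.

Choose the cones so that each cone $\omega$ has a unit vector $\hat\omega$ within distance $m_J^{-4}$ of all its unit vectors. Choose $d$ so that, for any two unit vectors, the inner product of their normalized Gaussian images is within $m_J^{-4}$ of their own inner product, except with probability $m_J^{-3}$.

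From now on, constants in $O(\cdot)$ depend only on $L$ and $\delta$. The symbol $o(1)$ denotes a bound that tends to zero as $\beta_1\to0$ with $L,\delta,K,J$ fixed. All such bounds are uniform in the instance, the assignment, $t$ and $d$.

### 4.2 Replacing a Constraint by Blocks

Choose $j$ with probability $w_j$, and choose $t\in\{1,\dots,J\}$ uniformly. Write $\beta=\beta_t$, $m=m_t$ and $\lambda=m^{-1/8}=\beta^{4A}$.

A part $U$ is *small* if $|U|\le\beta^{-1/2}$, and *large* if $|U|\ge m^8=\beta_{t+1}^{-1/2}$. The pair $(j,t)$ is *separated* if every part of $C_j$ is small or large. Each part violates this for at most one $t$, so the pair is separated with probability at least $1-D/J$. The rest of the construction is made for separated pairs.

We divide the positions of $C_j$ into *blocks*, and give each block $b$ a representative variable $i_b$.

- In a small part, each position is a block, represented by its own variable.
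- A large part $U$ has $m$ blocks of fixed sizes $\lfloor|U|/m\rfloor$ or $\lceil|U|/m\rceil$. Their representatives are independent uniform elements of $U$.

Let $S$ be the set of representatives. Draw $(h,x_S)$ from the solution of $(R)$, and write $x_{i_b}$ in every position of block $b$.

The resulting string is *repairable* if, in every group, each of the two values occurs at most $1+\lambda$ times as often as $h$ prescribes. In that case we repair each group by flipping a uniformly random subset of the positions holding the surplus value, of the size needed to make the count exact. Otherwise we leave the string unchanged. A repaired string has count vector $h$, and each position is flipped with conditional probability at most $\lambda$.

**Lemma 2** *With probability $1-O(1/J)-o(1)$, the pair $(j,t)$ is separated and the string is repairable.*

Proof. By consistency of the marginals, we may draw $h$ first and then choose representatives and reveal their values in any order. The distribution of $h$ does not depend on $t$.

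Fix a group and a value $a\in\{0,1\}$, and let $H$ be the number of occurrences of $a$ that $h$ prescribes. Call a large part $U$ of the group *light* if $|U|\le m^{1/4}H$, and *heavy* if $|U|\ge m^2H$. The intervals $(m_t^{1/4},m_t^2)$ are disjoint. Except with probability $D/J$, every large part is therefore light or heavy.

By (3), a representative of a heavy part has value $a$ with probability at most $H/|U|\le m^{-2}$. Except with probability $D/m$, none of them does.

Now reveal the small parts of the group, and suppose that $H_0$ of their variables have value $a$. By (3), $H_0\le H$, which settles the case $H=0$. If $H>0$, reveal the light parts in $m$ rounds, taking one representative from each part per round. Let $W_\nu$ be the sum of $|U|$ over the light parts whose representative in round $\nu$ has value $a$. By (3),

$$\mathbb E[W_\nu\mid\text{past}]\le H-H_0,\qquad 0\le W_\nu\le Dm^{1/4}H.$$

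Chebyshev's inequality for the martingale differences gives

$$\Pr\Big[H_0+\frac1m\sum_\nu W_\nu>(1+\lambda/2)H\Big]\le4D^2m^{-1/4}.$$

A block of $U$ has size at most $(1+m^{-7})|U|/m$. Outside the exceptional events, $a$ thus occurs at most $(1+\lambda)H$ times. A union bound over groups and values completes the proof. □

We next attach vectors to the blocks. Fix $j$, $t$ and the representatives, and abbreviate $\tau_b=\tau_{i_b}$ and $s_b=s_{\tau_b}$. Define random variables $X_b,X'_b$, using one choice of branch for all blocks.

- With probability $1-\delta$, run the above procedure. Let $X_b=x_{i_b}$, and let $X'_b$ be the final fraction of ones in block $b$.
- With probability $\delta$, let $X_b=c_{i_b}$ and $X'_b=c'_b$. The constant $c'_b$ is chosen so that $\mathbb EX'_b=\tau_b$.

Then $|c'_b-c_{i_b}|\le\lambda/\delta$ and $\mathbb E(X'_b-X_b)^2=O(\lambda)$. The covariances of the $X_b$ equal the inner products of the $v_{i_b}$. After enlarging the space, we can therefore represent $X'_b-\tau_b$ by a vector $v'_b$ that is orthogonal to all $e_i$ and satisfies $\|v'_b-v_{i_b}\|=O(\sqrt\lambda)$.

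Define $\bar u'_b$ by (5), using $v'_b$, $s_b$ and $e_{i_b}$. The bounds preceding (5) give

$$\|\bar u'_b-\bar u_{i_b}\|=O(\sqrt\lambda).\tag{7}$$

Let $u'_b$ be its Gaussian image, and put $g'_b=\rho u'_b+\sigma\xi'_b$ with fresh independent Gaussian vectors $\xi'_b$. Each $g'_b$ is a standard Gaussian vector. If the representatives are distinct, then for $b\ne b'$ the coordinatewise correlation of $g'_b$ and $g'_{b'}$ is $\langle v'_b,v'_{b'}\rangle/(s_bs_{b'})$. Let $\omega_b$ be the cone containing $g'_b$.

### 4.3 The Instance and Its Semidefinite Value

The instance $\mathcal C'$ has $n^2m_J$ variables for each class $(\tau,\omega)$ whose bias occurs in $\mathcal C$. A random constraint is generated as follows.

Choose $j$, $t$, the representatives and the $g'_b$ as above. Give each position of a large part an independent uniform *label* among the $m$ blocks of that part. A position of a small part is labelled by its own block. Fill each position of label $b$ with an independent uniform variable of class $(\tau_b,\omega_b)$, and apply the template of $C_j$.

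The labels are independent of the $g'_b$. Call the outcome *good* if $(j,t)$ is separated and the following hold.

1. The representatives are distinct, and the variables filling the positions are distinct.
2. Each label in a large part $U$ occurs $(1\pm m^{-3})|U|/m$ times.
3. For all $b\ne b'$, we have $|s_bs_{b'}\langle\hat\omega_b,\hat\omega_{b'}\rangle-\langle v'_b,v'_{b'}\rangle|\le m^{-3}$.

Each of these conditions fails with probability $o(1)$. This follows from a union bound for the first, the Chernoff bound for the second, and the choice of $d$ and the cones for the third. The weight of a constraint in $\mathcal C'$ is its probability conditioned on a good outcome.

**Lemma 3** $\mathrm{sdp}(\mathcal C')\ge V-\delta-O(1/J)-o(1)$.

Proof. Give a variable of class $(\tau,\omega)$ the vector

$$\tau e_0+s_\tau\hat\omega+\sqrt{\delta/5}\,e.$$

Here $e_0$ is common to all variables, $e$ is private to this variable, and these are orthonormal vectors orthogonal to $\mathbb R^d$. The squared norm is $\tau$, so the Gram matrix of these vectors together with $e_0$ is a moment matrix.

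For each good outcome, we must find a distribution on the positions with two properties. A position of label $b$ must have mean $\tau_b$. Two distinct positions of labels $b,b'$ must have product moment

$$\tau_b\tau_{b'}+s_bs_{b'}\langle\hat\omega_b,\hat\omega_{b'}\rangle.\tag{8}$$

Within each part, arrange the blocks so that block $b$ overlaps the positions of label $b$ as much as their sizes allow. Our distribution has two branches.

With probability $1-\delta$, produce the string of Section 4.2, including its repair. Then permute its entries uniformly within each label. This preserves the group counts. By condition 2, the fraction of ones at label $b$ is $X'_b+O(m^{-3})$.

With probability $\delta$, draw signs $\chi_b\in\{-1,1\}$ with density $1+\sum_{b<b'}\theta_{bb'}\chi_b\chi_{b'}$ relative to the uniform distribution. Then set the positions of label $b$ true independently with probability $c''_b+\alpha_b\chi_b$.

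We choose the parameters of the second branch in three stages.

*Means.* A choice $c''_b=c'_b+O(m^{-3})$ makes the mean exactly $\tau_b$.

*Equal labels.* For two positions of label $b$, (8) says that the ordered pair of values $(1,0)$ has probability $\delta/5$. The first branch contributes $O(\lambda)$, and the second contributes $\delta(c''_b(1-c''_b)-\alpha_b^2)$. We obtain equality with

$$\alpha_b^2=c''_b(1-c''_b)-1/5+O(\lambda)\in[0.03,0.06].$$

For a label used once, take $\alpha_b=1/5$. In both cases $c''_b\pm\alpha_b\in[0,1]$.

*Different labels.* For $b\ne b'$, the product moment is

$$\tau_b\tau_{b'}+\langle v'_b,v'_{b'}\rangle+O(m^{-3})+\delta\alpha_b\alpha_{b'}\theta_{bb'},$$

where the error term does not depend on the $\theta$'s. By condition 3, this equals (8) for some $\theta_{bb'}=O(m^{-3})$. There are $O(m^2)$ pairs of blocks, so the density of the signs is nonnegative.

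We have obtained a feasible solution of the basic program. Whenever the first branch is taken and the string is repairable, the constraint receives $P_j(h)$. The bound follows from Lemma 2 and the probability of a good outcome. □

## 5 Analysis of the Performance Guarantee

We now turn any assignment of $\mathcal C'$ into a table for $\mathcal C$. The two instances are compared part by part.

Fix a tame template with its $\phi$ and $M$, and a part of size $k$. For two counts $N,N'\in\{0,\dots,k\}$, put

$$\mathrm{cost}(N,N')=\mathbf 1[N\not\equiv N'\ (\mathrm{mod}\ M)]+|\phi(N)-\phi(N')|+|\phi(k-N)-\phi(k-N')|.$$

The cost is at most 3, and it is the same whether we count ones or zeros. By (1) and (2), any two assignments of the positions of a constraint satisfy

$$|Q(h)-Q(h')|\le L\sum_U\mathrm{cost}(N_U,N'_U),\tag{9}$$

where $N_U,N'_U$ are their counts in the part $U$. Define also

$$\psi(x)=\phi(x)+\min(x,2K)+K\min(x/k,1).$$

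This function is concave and nondecreasing, with values in $[0,3K+1]$.

**Lemma 4** *Let $k\ge4K^3$. Let $N$ be binomial with $k$ trials and mean $a$. Let $N'$ be a sum of $k$ independent Bernoulli variables with means $z_i$ and total mean $a'\le(1-1/K)k$. Assume that $\sum z_i^2\le1/K$ if $a'\le K$, and that $\mathrm{Var}\,N'\ge K/2$ if $a'>K$. Then $N$ and $N'$ can be coupled so that*

$$\mathbb E\,\mathrm{cost}(N,N')\le6|\psi(a)-\psi(a')|+O(K^{-1/2}).$$

Proof. Put $\Delta=|\psi(a)-\psi(a')|$. We may assume $\Delta<1/2$. Each of the three terms of $\psi$ changes by at most $\Delta$ between $a$ and $a'$.

Suppose $a'\le K$. Then $|a-a'|\le\Delta$, so the Poisson laws with means $a$ and $a'$ are within distance $\Delta$. By Le Cam's inequality, $N$ and $N'$ are within distance $\Delta+2/K$. We couple them to be equal as often as possible.

Suppose $a'>K$. Then $a\ge K-1/2$ and $|a-a'|\le k/(2K)$. The four numbers $a,a',k-a,k-a'$ are thus at least $K/2$, and both variances are at least $K/4$.

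For a Bernoulli variable of mean $z$ and a real angle $y$,

$$|1-z+ze^{\mathrm iy}|^2=1-4z(1-z)\sin^2(y/2).$$

Every nontrivial Fourier coefficient of $N$ or $N'$ modulo $M$ is therefore at most $e^{-2K/M^2}$ in absolute value. We can couple the two variables to be congruent except with probability $2Le^{-2K/L^2}$.

Concavity gives $|\phi(x)-\phi(y)|\le|x-y|/y$ for $x\ge0$ and $y>0$. Hence $\mathbb E|\phi(N)-\phi(a)|\le a^{-1/2}$, and similarly for $N'$, $k-N$ and $k-N'$. Finally, $|\phi(a)-\phi(a')|\le\Delta$ and

$$|\phi(k-a)-\phi(k-a')|\le K|a-a'|/k\le\Delta.$$

The triangle inequality completes the proof. □

**Lemma 5** *For every truth assignment of $\mathcal C'$, there are tables $p^{(1)},\dots,p^{(J)}$ such that its value is at most*

$$\frac1J\sum_{t=1}^J\mathbb E\,F(p^{(t)})+O(K^{-1/A}+K/J)+o(1).$$

*The expectation is over the random classes of Section 3.3.*

Proof. For each bias $\tau$, let $p_\tau(g)$ be the fraction of true variables of $\mathcal C'$ in the class $(\tau,\omega)$ with $g\in\omega$. Let $Z$ be $p_\tau$ or $1-p_\tau$, chosen so that $\mathbb EZ\le1/2$. In parts of bias $\tau$ we count ones in the first case and zeros in the second. We omit $\tau$ from the notation.

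Let $q_t$ be the largest number with $\Pr[Z\ge q_t]\ge\beta_t$, and put $Z_t=\min(Z,q_t)$. Then

$$Z_1\le\dots\le Z_{J+1}\le Z,\qquad\Pr[Z\ne Z_t]\le\beta_t.$$

The table $p^{(t)}$ uses $Z_t$ in place of $Z$ for every bias. Given the $u_i$, rounding with this table gives the counted value to the variables independently, with probabilities $TZ_t(u_i)$.

Fix a separated pair $(j,t)$. We compare this rounding with the experiment of Section 4.3 before it is conditioned on a good outcome. Removing the conditioning and omitting the pairs that are not separated costs $O(1/J)+o(1)$. We use one Gaussian matrix for the $u_i$ and the $u'_b$. The family $(u_i)$ is independent of the representatives.

Put $\eta=\beta^A$ and $\gamma=\beta_{t+1}^A$. For $t'\in\{t,t+1\}$, apply Lemma 1(b) to $Z_{t'}/q_{t'}$. (The assertions below are trivial when $q_{t'}=0$.) By (7), the failure probability for one block is $\exp(-\Omega(\beta^{-2A}/\ln(1/\beta)))$. With probability $1-o(1)$, all blocks therefore satisfy

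$$|TZ_{t'}(u'_b)-TZ_{t'}(u_{i_b})|\le2\eta\big(TZ_{t'}(u_{i_b})+\gamma q_{t'}\big).\tag{10}$$

Condition on the representatives, all $u_i$ and $u'_b$, and the $\xi'_b$ of the large parts. The counts in different parts are then independent in each of the two experiments, so we may couple them part by part.

*Small parts.* A position takes the counted value with probability $TZ(u'_b)$ in one experiment and $TZ_t(u_{i_b})$ in the other. We have $\mathbb E(TZ-TZ_t)\le\beta$. By (10), the expected cost of the part is at most $3\beta^{-1/2}(\beta+4\eta)+o(1)=o(1)$.

*Large parts.* Let $U$ be a large part of size $k$. Define

$$B=\frac1m\sum_bZ(g'_b),\qquad R_{t'}=\frac1k\sum_{i\in U}TZ_{t'}(u_i),$$

where $b$ runs over the blocks of $U$. Since the labels are independent and uniform, the count in $\mathcal C'$ is binomial with mean $kB$. The count in $\mathcal C$ is a sum of Bernoulli variables with means $z_i=TZ_t(u_i)$ and total mean $kR_t$.

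We first check the hypotheses of Lemma 4. By Lemma 1(a) and Markov's inequality, with probability $1-o(1)$ each of the inequalities

$$TZ_t(u_i)\ge q_t\beta_t^A,\qquad TZ_{t+1}(u_i)\ge q_{t+1}\beta_{t+1}^A,\qquad1-z_i\ge\beta^A$$

holds for at least three quarters of $U$. In particular,

$$q_{t'}\le2\beta_{t'}^{-A}R_{t'},\qquad\gamma q_{t'}\le2R_{t'}\qquad(t'=t,t+1).\tag{11}$$

There are three cases.

- If $kR_t\le K$, then $\sum z_i^2\le q_tK\le2\beta^{-A}K^2/k\le1/K$.
- If $kR_t>K$ and $q_t\le1/2$, the variance is at least $K/2$.
- If $kR_t>K$ and $q_t>1/2$, at least half of the indices have $z_i(1-z_i)\ge\beta^{2A}/2$. The variance is then at least $k\beta^{2A}/4\ge K$.

Also apply Lemma 1(a) to $1-Z_t$ with parameter $(2/K)^{1/A}$. By Markov's inequality, $R_t\le1-1/K$ except with probability $O(K^{-1/A})$. Lemma 4 now bounds the expected cost of $U$ by

$$6\,\mathbb E|\psi(kB)-\psi(kR_t)|+O(K^{-1/A})+o(1).\tag{12}$$

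To estimate the first term, we bound $\psi(kB)$ from below at scale $t$ and from above at scale $t+1$.

For the lower bound, apply Chebyshev's inequality first to the representatives and then to the $\xi'_b$. With probability $1-o(1)$, both

$$\Big|\frac1m\sum_bTZ_t(u_{i_b})-R_t\Big|\quad\text{and}\quad\Big|\frac1m\sum_b\big(Z_t(g'_b)-TZ_t(u'_b)\big)\Big|$$

are at most $q_tm^{-1/4}$. By (11), this is at most $2\beta^{7A}R_t$. Together with (10) and $Z\ge Z_t$, we obtain $B\ge(1-o(1))R_t$. Since $\psi$ is concave, nondecreasing and nonnegative,

$$\psi(kB)\ge\psi(kR_t)-o(1)\quad\text{with probability }1-o(1).\tag{13}$$

For the upper bound, all blocks of $U$ have $Z(g'_b)=Z_{t+1}(g'_b)$ except with probability $m\beta_{t+1}=o(1)$. Apply Jensen's inequality to the $\xi'_b$, then (10) and (11), and then Jensen's inequality to the representatives:

$$\begin{aligned}\mathbb E\psi(kB)&\le\mathbb E\psi\Big(\frac km\sum_bTZ_{t+1}(u'_b)\Big)+o(1)\\&\le\mathbb E\psi\Big((1+2\eta)\frac km\sum_bTZ_{t+1}(u_{i_b})+4\eta kR_{t+1}\Big)+o(1)\\&\le\mathbb E\psi\big((1+6\eta)kR_{t+1}\big)+o(1)\\&\le\mathbb E\psi(kR_{t+1})+o(1).\end{aligned}$$

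Combining this with (13) gives

$$\mathbb E|\psi(kB)-\psi(kR_t)|\le\mathbb E\psi(kR_{t+1})-\mathbb E\psi(kR_t)+o(1).$$

For a fixed part, the differences on the right are defined and nonnegative for every $t$. They telescope to at most $3K+1$, so their average over $t$ is $O(K/J)$. Substitute this in (12), sum over the at most $D$ parts, apply (9), and average over $j$. □

It remains to fix the parameters. Choose $K$, then $J$, and then $\beta_1$, so that the $O(\cdot)$ and $o(1)$ terms total at most $\delta$ in each of Lemmas 3 and 5. By (4) and Lemma 3,

$$\mathrm{sdp}(\mathcal C')\ge\max G-3\delta.$$

By (6) and Lemma 5, applied to an optimal assignment of $\mathcal C'$,

$$\mathbb EF(x^A)\ge\mathrm{opt}(\mathcal C')-2\delta.$$

Since $\mathcal C'$ uses only templates of $\mathcal C$, this proves our main result.

**Theorem 1** *For every $L$ and $\epsilon>0$, there is a randomized polynomial-time algorithm with the following property. For every family $\Gamma$ of $L$-tame Boolean templates, of arbitrary lengths, and every instance over $\Gamma$, its output satisfies*

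$$\mathbb EF(x^A)\ge\mathrm{gap}_\Gamma(\max G-\epsilon)-\epsilon.$$

*The algorithm does not depend on $\Gamma$.*

## 6 Optimality and Constraints with Sharp Thresholds

Let $\Gamma$ be a family of ordinary templates, and let $\alpha_\Gamma$ be the infimum of $\mathrm{opt}/\mathrm{sdp}$ over its instances with $\mathrm{sdp}>0$. An instance that nearly attains $\mathrm{gap}_\Gamma(c)$ or $\alpha_\Gamma$ uses finitely many templates, so Raghavendra's theorem applies to it.

On the algorithmic side, $\mathrm{gap}_\Gamma(c)\ge\alpha_\Gamma c$. The additive errors of Theorem 1 become relative errors when the optimum is bounded below. The two sides therefore match.

**Theorem 2** *Let $\Gamma$ be a finite or infinite family of ordinary $L$-tame Boolean templates, and let $\epsilon>0$.*

*(a) Let $c$ be at most the optimum of some instance over $\Gamma$. On instances with $\mathrm{opt}\ge c$, expected value $\mathrm{gap}_\Gamma(c-\epsilon)-\epsilon$ is attainable in randomized polynomial time. Assuming UGC, it is NP-hard to distinguish $\mathrm{opt}\ge c-\epsilon$ from $\mathrm{opt}\le\mathrm{gap}_\Gamma(c)+\epsilon$.*

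*(b) Suppose that $\mathrm{opt}\ge c_0$ on all instances over $\Gamma$, for some constant $c_0>0$. Then there is a randomized $(\alpha_\Gamma-\epsilon)$-approximation algorithm. Assuming UGC, approximation within $\alpha_\Gamma+\epsilon$ is NP-hard. The threshold $\alpha_\Gamma$ is the infimum of the thresholds of the finite subfamilies of $\Gamma$.*

The hypothesis of (b) holds, for example, if a uniformly random assignment gives every template expected value at least $c_0$.

Majority constraints of unbounded length are not $L$-tame for any fixed $L$. They can still be treated if a tolerance is allowed. For an arbitrary counting function $P$ of length $k$ and for rational $\eta>0$, define

$$Q(h)=\max_{h'}\Big(P(h')-\frac{\|h-h'\|_1}{\eta k}\Big).$$

Then $P\le Q\le1$, and $Q(h)$ is at most the largest value of $P$ within distance $\eta k$ of $h$. The template $(P,Q)$ is $\max(L,\lceil1/\eta\rceil)$-tame, with $\phi(x)=\min(1,x/k)$. Since $Q\ge P$, replacing $(P,P)$ by $(P,Q)$ cannot decrease the gap function. Applying Theorem 1 to these templates gives the following.

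**Theorem 3** *Let $\Gamma$ be any family of ordinary Boolean counting templates with at most $L$ groups, and let $\epsilon,\eta>0$. Credit each constraint with the best value obtainable by changing at most an $\eta$ fraction of its inputs. Then a randomized polynomial-time algorithm finds an assignment with expected credit at least $\mathrm{gap}_\Gamma(\mathrm{opt}-\epsilon)-\epsilon$. Here both the optimum and the gap are measured without tolerance.*

Some restriction on long constraints is necessary. Consider constraints given as CNF formulas with at most one satisfying assignment. Each is a conjunction of literals or is identically zero. Rounding the marginals at $1/2$ satisfies every constraint of semidefinite value above $1/2$, so the gap function is at least $2c-1$. The guarantee of Theorem 1, applied to a single constraint, would then solve uniquely satisfiable formulas and imply $\mathrm{NP}=\mathrm{RP}$ [14].

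Our results identify the threshold of every tame family but do not compute its numerical value, and the degree of the running time is very large. We have not treated larger domains. We also do not know whether the tolerance in Theorem 3 can be removed.
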